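# Clustering for Spatially-Localized Compressed Sensing on a Grid: A Quasi-Polynomial $O(\log^2 N)$ Approximation and Nearly Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**—In spatially-localized compressed sensing, every measurement combines the readings of one cluster of sensors. Lee and Ortega estimate the transport cost of such a system by the product of two quantities: the maximum energy overlap $\beta$ between clusters and basis functions, and the number of hops needed to gather the clusters. They search for good clusters with a greedy heuristic. We determine how well this estimate can be minimized on a grid of $N$ sensors when the orthonormal basis is part of the input. Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial algorithm approximates the minimum within $(\log N)^{2-\epsilon}$, for any $\epsilon>0$. Conversely, we give a randomized algorithm with ratio $O(\log^2N)$ and running time $N^{O(\log\log N)}$, and a polynomial-time version with ratio $O(\log^3N)$. Under the stated assumption, the exponent 2 is therefore exact for quasi-polynomial algorithms, and joint optimization is strictly harder than minimizing $\beta$ alone.

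## I. INTRODUCTION

A sensor network spends much of its energy relaying data to a fusion center (FC). Compressed sensing (CS) reduces the number of values to be delivered, but a single value is expensive if it combines readings from distant sensors. Spatially-localized CS [2] therefore divides the sensors into clusters and forms each measurement inside one cluster.

Lee and Ortega [1] studied how to choose these clusters. For a $K$-sparse signal on $N$ sensors in $N_c$ clusters, their recovery bound uses $O(K\beta N_c\log^2N)$ measurements, where $\beta$ is the largest energy of a basis function inside a cluster. Scattered clusters tend to have small $\beta$ but long routes. They proposed a greedy procedure to balance the two effects, and compared its outputs by the product of $\beta$ and the hop count.

Later work refined the recovery side through restricted isometry bounds for block diagonal matrices [3], [4]. To our knowledge, no approximation guarantee or hardness bound has been given for the clustering problem of [1]. A joint routing and aggregation problem with a different objective is NP-complete [5]. Minimizing $\beta$ alone is a special case of vector scheduling [6] in dimension $N$. That problem has a polynomial-time $O(\log N/\log\log N)$ approximation [7] and, for general vectors, conditional hardness $(\log N)^{1-\epsilon}$ [8].

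Our main observation is that the tradeoff between overlap and distance recurs at every spatial scale. If a cluster must be slightly unbalanced at each of $h$ scales, a basis function can accumulate these imbalances into an overlap nearly $h^2$ times too large.

This leads to two contributions. First, we prove conditional hardness $(\log N)^{2-\epsilon}$ for the joint problem. The instances lie in the setting of [1]: a square grid, a central FC, and an exactly orthonormal basis with entries at most $1/\sqrt{\log N}$. Second, we give a randomized algorithm, with running time $N^{O(\log\log N)}$, that matches any clustering within $O(\log N)$ in overlap and $O(\log N)$ in distance simultaneously. Both results concern the cost estimate of [1], not the exact number of measurements that a particular basis requires.

The closest lower bounds are the nearly log-squared bounds for group Steiner trees [9], [10] and for shortest paths with vector costs [11]. We borrow from [9], [10] the use of a recursive tree whose levels have equal cost, and from [12] the use of color permutations. Our soundness argument and the realization by an orthonormal basis on a grid are proved here. The algorithm combines Arora's random dissection and patching [13] with rounding on trees [14], in the form developed for packing constraints in [15], [16].

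Section II formulates the problem, Section III gives the lower bound, and Section IV gives the algorithm. The longer proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. Network and Clusters

The sensors are the points of $\{1,\dots,\sqrt N\}^2$, with links between horizontal and vertical neighbors. The FC is at the point $o$ whose coordinates both equal $\lceil\sqrt N/2\rceil$. A *clustering* is a partition of the sensors into nonempty clusters. As in the algorithm of [1], their sizes may differ.

For a set $C$ of sensors, let $D(C)$ be the smallest number of links in a connected subgraph containing $C\cup\{o\}$. This is the number of hops needed to form one measurement from $C$ and deliver it. Using instead a minimum spanning tree of $C$ in hop distance, plus a shortest path to the FC, changes $D(C)$ by a factor of at most 3 and affects none of our results.

### B. Estimated Transport Cost

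The basis functions are the columns of an orthogonal $N\times N$ matrix $\Psi$.

*Definition 2.1:* The maximum energy overlap [1] and the total length of a clustering $\{C_i\}$ are
$$\beta=\max_{i,j}\sum_{v\in C_i}\Psi(v,j)^2,\qquad L=\sum_iD(C_i).$$

The bound of [1] assigns a number of measurements proportional to $K\beta\log^2N$ to each cluster. The estimated transport cost is therefore proportional to $\beta L$. For fixed $N_c$, this is the quantity plotted in [1, Fig. 4], up to scaling.

*Definition 2.2:* In the *joint optimization problem*, we are given $N_c\le N$ and a rational orthogonal matrix $\Psi$, whose entries have bit length polynomial in $N$. We must find a clustering with $N_c$ clusters that minimizes $\beta L$.

Quasi-polynomial time means time $2^{(\log N)^{O(1)}}$. Randomized algorithms must succeed with probability at least $2/3$.

## III. THEORETICAL RESULT

### A. Definitions and Assumptions

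We reduce from the following problem.

*Theorem 3.1 ([12]):* There is a constant $\delta_0\in(0,1)$ for which it is NP-hard to distinguish the following cases for a 5-regular graph $G$.

- YES: $G$ has a proper 3-coloring.
- NO: every 3-coloring makes at least a $\delta_0$ fraction of the edges monochromatic.

Let $G$ have $d$ edges. We may assume $d\ge60$. An *element* is a pair $(e,\pi)$, where $e$ is an edge and $\pi$ is one of the six proper 3-colorings of its endpoints. There are $n=6d$ elements.

For every vertex $z$, every ordered pair $e,e'$ of edges at $z$ (possibly equal), and every color $c$, we form the *test*
$$\{(e,\pi):\pi(z)=c\}\ \cup\ \{(e',\pi):\pi(z)\ne c\}.$$
This gives a list of $30d$ tests, which we index by $\mathbb Z_{30d}$. A set of elements *passes* a test if it meets the test in exactly one element. Put $\delta=\delta_0/150$.

*Lemma 3.2:*

(a) Every element lies in a $1/d$ fraction of the tests.

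(b) In the YES case, the elements can be partitioned into six sets $X_1,\dots,X_6$ of size $d$, each of which passes all tests.

(c) In the NO case, every set fails at least a $\delta$ fraction of the tests.

*Proof:* In a uniformly random test, each of $e,e'$ is a uniform edge. A fixed element lies in the first part with probability $1/(3d)$ and in the second with probability $2/(3d)$. The parts are disjoint, which gives (a).

For (b), take the six color permutations of a proper coloring and restrict each of them to the edges.

For (c), call $z$ good if the set passes all tests at $z$. The tests with $e=e'$ show that the set contains exactly one coloring of each edge at a good vertex. The other tests show that these colorings agree at that vertex. Thus the good vertices are properly colored, and at least $\delta_0d/5$ vertices are not good. Each of these has a failed test. ∎

Fix a height $h\le n$. Consider the tree whose nodes at level $\ell\le h$ are the words of length $\ell$ over the elements. We write $|u|$ for the level of $u$, and $uc$ for its children.

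We need a small family of rules for assigning tests to nodes. Choose a prime $p$ between $\max(n,8h^5)$ and twice that number, and identify the elements with distinct residues modulo $p$. A *rule* consists of $z\in\mathbb Z_p$ and a table of values $t_{i,0},t_{i,1}\in\mathbb Z_{30d}$, for $1\le i\le\lceil\log_2p\rceil$. It places the node $u$ in the *bucket* $\sum_iu_iz^{i-1}\bmod p$. To a node whose bucket has binary digits $b_i$, it assigns the test $\sum_it_{i,b_i}$.

There are $2^{O(\log^2n)}$ rules, and they have two standard properties.

- Two distinct nodes of one level share a bucket for fewer than $h$ values of $z$.
- For a uniformly random table, the tests of any three distinct buckets are independent and uniform. This is simple tabulation hashing [17]: among two or three distinct buckets, one uses a table entry that the others do not.

A sequence of rules $f_0,\dots,f_{h-1}$ defines sets of nodes by
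$$P_0=\{\text{root}\},\qquad P_{\ell+1}=\{uc:\ u\in P_\ell,\ c\in f_\ell(u)\}.$$
We call $P_h$ a *group*. Counted by their rule sequences, there are $J=2^{O(h\log^2n)}$ groups. Every leaf belongs to some group. The groups will become basis functions.

### B. Main Result

For nonnegative weights $w$ on the leaves, call a node *occupied* if some leaf below it has positive weight. Define
$$b(w)=\max_{\text{groups }P}\sum_{x\in P}w(x),\qquad T(w)=\sum_{\substack{u\text{ occupied}\\|u|<h}}d^{-|u|},\qquad\mu(w)=d^{-h}\sum_xw(x).$$
These will represent the overlap, length and size of a cluster.

In the YES case, each set $X_{i_1}\times\dots\times X_{i_h}$ meets every group exactly once. Its indicator has $b=1$, $T=h$ and $\mu=1$. The NO case is very different.

*Proposition 3.3:* There is an absolute constant $h_0$ such that, in the NO case and for $h\ge h_0$, every $w\geq0$ satisfies
$$b(w)\,T(w)\ \ge\ \frac{h^3}{17\ln^{10}h}\,\mu(w).\tag{1}$$

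The intuition is as follows. Suppose that a group and an economical cluster share $Z$ nodes at some level. By Lemma 3.2(c), the number shared at the next level fluctuates by about $\sqrt Z$. Choosing a favorable rule at every level drives $Z$ to about $h^2$. Appendix A proves (1) for arbitrary weights.

*Proposition 3.4:* Given $G$ and $h_0\le h\le n$, one can construct an instance $(\Psi,N_c)$ and numbers $\beta_0,L_0$, deterministically and in time polynomial in $N$, with the following properties.

(a) $h\le\log N=O(h\log^2n)$, and $\max|\Psi(v,j)|\le1/\sqrt{\log N}$.

(b) In the YES case, some clustering with $N_c$ clusters has $\beta\le\beta_0$ and $L\le L_0$.

(c) In the NO case, every clustering, with any number of clusters, has
$$\beta L=\Omega\!\left(h^2/\ln^{10}h\right)\beta_0L_0.$$

The proof is in Appendix B.

**Theorem 3.5:** Fix $\epsilon\in(0,1)$. If a quasi-polynomial algorithm approximates the joint optimization problem within $(\log N)^{2-\epsilon}$, then every problem in NP has a quasi-polynomial algorithm. If it achieves the ratio $\log^2N/(\log\log N)^{15}$, then every problem in NP can be solved in time $2^{O(k^\gamma)}$ on inputs of length $k$, for every $\gamma>0$.

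The resulting algorithms are randomized only if the approximation algorithm is. Both statements hold even if the entries of $\Psi$ are at most $1/\sqrt{\log N}$ in absolute value and the algorithm may return any number of clusters.

*Proof:* Given a clustering, we can compute $\beta$ exactly, and $L$ within a factor 2 by minimum spanning trees. By Proposition 3.4, any ratio $o(h^2/\ln^{10}h)$ therefore distinguishes the two cases of Theorem 3.1.

For the first statement, take $h=\lceil(\log n)^{5/\epsilon}\rceil$. Then $N$ is quasi-polynomial in $n$, and $\log N=O(h^{1+2\epsilon/5})$. Hence $(\log N)^{2-\epsilon}=O(h^{2-\epsilon/5})$.

For the second, take $h=\lceil n^\alpha\rceil$ for an arbitrarily small constant $\alpha>0$. Then $\log N=O_\alpha(h\log^2h)$, so the gap is $\Omega_\alpha(\log^2N/(\log\log N)^{14})$. The running time is $2^{n^{O(\alpha)}}$. ∎

## IV. CENTRALIZED CLUSTERING ALGORITHM

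We now show that the exponent 2 cannot be increased. The algorithm describes a cluster by a sequence of local decisions, solves a linear program over these decisions, and samples from the solution.

### A. Algorithm details

Let $H$ be the least integer with $2^{H-1}\ge\sqrt N$. Place the sensor grid inside $\{0,\dots,2^H-1\}^2$, with its lower left corner uniform in $\{0,\dots,2^{H-1}-1\}^2$. Divide the large square recursively into dyadic squares.

Fix a precision parameter $m\geq1$ that is a power of two. A *cell* of a dyadic square $Q$ of side $s$ is a dyadic subsquare of side $\max(1,s/m)$. If $o\in Q$, the set $\{o\}$ is also a cell. A *state* of $Q$ is a list of at most 13 cells, called *anchors*, together with a partition of this list.

For $s>1$, a *move* from a state specifies:

1. a state for each of the four quadrants;
2. for each anchor of $Q$, an *image*, which is a quadrant anchor whose cell is contained in its own;
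3. a set of *joins*, which are pairs of quadrant anchors.

Merge the parts of the quadrant partitions along the joins. We require that every resulting class contain an image, and that anchors in the same part of the state of $Q$ have their images in the same class. The *price* of the move is the sum, over its joins, of the largest hop distance between points of the two cells.

For $s=1$, there is a move *skip*. If $Q$ is a sensor and the state has an anchor, there is also a move *select*. Both have price zero.

A *plan* starts from the state of the large square with the single anchor $\{o\}$, and chooses one move at every state that it reaches. Its price is the sum of the prices of its moves.

*Proposition 4.1:*

(a) From any plan one can compute a connected subgraph of the sensor grid that contains $o$ and the selected sensors, and whose number of links is at most the price of the plan.

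(b) Every set $C$ of sensors is the selected set of some plan whose expected price, over the random placement, is at most $(3+8H/m)D(C)$.

The proof is in Appendix C.

Unfold all states and moves into a rooted tree, keeping a separate copy for each history. A state has $(2m)^{O(1)}$ moves, so this tree has size $N^{O(\log2m)}$. For a target overlap $\hat\beta$, we use variables $y\ge0$ on its nodes. We minimize $\sum_\alpha y_\alpha\,\mathrm{price}(\alpha)$, where $\alpha$ ranges over moves, subject to
$$y_{\rm root}=N_c,\qquad y_\sigma=\sum_{\alpha\text{ a move from }\sigma}y_\alpha,\qquad y_{\sigma'}=y_\alpha\ \text{ for each child }\sigma'\text{ of }\alpha,\tag{2}$$
$$\sum_{\alpha\text{ selecting }v}y_\alpha=1\qquad\text{for every sensor }v,\tag{3}$$
$$\sum_v\ \sum_{\substack{\alpha'\text{ selecting }v\\\text{at or below }\alpha}}y_{\alpha'}\Psi(v,j)^2\le\hat\beta\,y_\alpha\qquad\text{for every move }\alpha\text{ and every }j.\tag{4}$$

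**Algorithm 1** (run for each $\hat\beta\in\{1,\frac12,\frac14,\dots\}$ with $\hat\beta\ge1/N$)

1. Solve (2)–(4). Abandon this run if the program is infeasible.
2. For each $i\le N_c$, sample $r=\lceil24\ln N\rceil$ independent plans. At each state $\sigma$ that is reached, choose the move $\alpha$ with probability $y_\alpha/y_\sigma$. Abandon this run if some sensor is never selected.
3. Each sensor independently picks a uniformly random plan among those that selected it. It joins cluster $i$ if that plan was sampled for $i$.
4. Discard empty clusters. Make sensors into singletons, in order of distance from $o$, until there are $N_c$ clusters.

Cluster $i$ is routed over the subgraphs of its $r$ plans, and the new singletons are routed over shortest paths.

**Theorem 4.2:** Let $N\ge25$, and fix any clustering with $N_c$ clusters, overlap $\beta^*$ and total length $L^*$. Algorithm 1 runs in time $N^{O(\log2m)}$. With probability at least $2/3$, one of its outputs has overlap $O(\log N)\beta^*$ and routes of total length
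$$O\!\left(\log N+\frac{\log^2N}{m}\right)L^*.$$

The proof is in Appendix D. Return the output with the smallest product of overlap and route length. With $m=\Theta(\log N)$, this gives ratio $O(\log^2N)$ in time $N^{O(\log\log N)}$. With $m=1$, it gives ratio $O(\log^3N)$ in polynomial time.

### B. The Weighted Objective with Parameter $\lambda$

The greedy steps of [1] use a weighted sum of distance and overlap. The corresponding global objective has threshold exponent 1.

*Corollary 4.3:* If $\lambda>0$ is part of the input, a randomized algorithm approximates the minimum of $L+\lambda\beta$ within $O(\log N)$ in time $N^{O(\log\log N)}$. For every $\epsilon>0$, no quasi-polynomial algorithm achieves $(\log N)^{1-\epsilon}$, unless NP has randomized quasi-polynomial algorithms.

*Proof:* The upper bound follows from Theorem 4.2. For the lower bound, take $\lambda=L_0/\beta_0$ in Proposition 3.4. The minimum is at most $2L_0$ in the YES case. In the NO case,
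$$L+\lambda\beta\ge2\sqrt{\lambda\beta L}=\Omega(h/\ln^5h)\,L_0.$$
Choose $h$ as in the first part of the proof of Theorem 3.5. ∎

## V. CONCLUSION

On a grid with an arbitrary orthonormal basis, the transport cost estimate of [1] can be minimized within $O(\log^2N)$ in randomized time $N^{O(\log\log N)}$. Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial method achieves a smaller exponent. This includes the greedy procedure of [1] combined with any efficient search for $\lambda$. The best exponent in polynomial time lies between 2 and 3 under the same assumption, and remains open. The hard bases are specially constructed, so better guarantees may hold for fixed families such as wavelets.

## APPENDIX

### A. Proof of Proposition 3.3

Assume $w\ne0$, and scale it so that $b(w)=1$. Put
$$g=\frac{h^2}{\ln^6h},\qquad\Gamma=\ln g,\qquad\kappa=\frac1{16\sqrt g},\qquad\eta=\frac\kappa{6\Gamma}.$$
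Throughout, $h$ is large in terms of $\delta$.

We define values $V_u$ from the leaves upward. At a leaf, $V_x=w(x)$. At any other node $u$, for a uniformly random test $\tau$, let
$$S_u(\tau)=\sum_{c\in\tau}V_{uc},\qquad\bar V_u=E[S_u]=\frac1d\sum_cV_{uc},\qquad\Delta_u=E|S_u-\bar V_u|\le2\bar V_u.$$
Call $u$ *active* if $\Delta_u\ge1/g$. Set $V_u=\bar V_u+\kappa\Delta_u$ if $u$ is active, and $V_u=\bar V_u$ otherwise.

**Step 1: $\sum_{u\in P_\ell}V_u\le1$ for every rule sequence and every $\ell$.**

This holds for $\ell=h$. Suppose it holds for $\ell+1$, and fix $P=P_\ell$. Then every rule $f$ satisfies
$$\sum_{u\in P}S_u(f(u))\le1.\tag{5}$$
Averaging over $f$ gives $\sum_P\bar V_u\le1$. Hence $\sum_P\Delta_u\le2$, and the set $P'$ of active nodes in $P$ has size at most $2g$.

Consider the sum of $\Delta_{u'}$ over all pairs $u\in P'$, $u'\in P\setminus\{u\}$ that share a bucket. For uniform $z$, its expectation is at most $4gh/p\le1/(2g)$. Fix a value of $z$ for which the sum is at most $1/(2g)$. Then no bucket contains two nodes of $P'$.

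Choose the table at random, and let $\tau_B$ be the test of bucket $B$. Put
$$X_B=\sum_{u\in P\cap B}\bigl(S_u(\tau_B)-\bar V_u\bigr),\qquad X=\sum_BX_B.$$
Each $X_B$ has mean zero. Let $\mathcal B$ be the set of buckets that meet $P'$. If $B$ contains $u\in P'$, then
$$E|X_B|\ge\Delta_u-\frac1{2g}\ge\frac{\Delta_u}2.$$

For $B\in\mathcal B$, let $\xi_B=\operatorname{sgn}X_B-E[\operatorname{sgn}X_B]$, and put $Y=\sum_{\mathcal B}\xi_B$. We have $E[\xi_B]=0$, $|\xi_B|\le2$, $E[\xi_B^2]\le1$ and $E[X_B\xi_B]=E|X_B|$. By three-wise independence, and because $\kappa\le1/16$,
$$\begin{aligned}E\bigl[X(1+4\kappa Y)^2\bigr]&=8\kappa\sum_{\mathcal B}E|X_B|+16\kappa^2\sum_{\mathcal B}E[X_B\xi_B^2]\\&\ge4\kappa\sum_{\mathcal B}E|X_B|\ \ge\ 2\kappa\sum_{P'}\Delta_u.\end{aligned}$$
Also $E[(1+4\kappa Y)^2]\le1+32\kappa^2g\le2$. So some table has $X\ge\kappa\sum_{P'}\Delta_u$. For this rule, (5) gives $\sum_PV_u\le1$.

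In particular, $V_u\le1$ for every node $u$.

**Step 2: a potential that contracts at nodes of large value.**

Let $\Phi(V)=V\max(1,gV)^\eta$. On $[0,1]$ we have $V\le\Phi(V)\le e^{\eta\Gamma}V$. Call a non-leaf $u$ *heavy* if $\bar V_u\ge\Gamma^2/g$, and *light* otherwise. We claim that
$$\frac1d\sum_c\Phi(V_{uc})\le\begin{cases}e^{\eta\Gamma}\,\Phi(V_u)&\text{if $u$ is light},\\ e^{-\eta\delta/10}\,\Phi(V_u)&\text{if $u$ is heavy}.\end{cases}\tag{6}$$
The light case follows from the bounds on $\Phi$ and from $\bar V_u\le V_u$.

For heavy $u$, put
$$r_c=\frac{V_{uc}}{\bar V_u}\le g,\qquad\rho=\frac{\Delta_u}{\bar V_u},\qquad q=\frac1d\sum_{c:\,r_c<2/3}r_c.$$
Apply Lemma 3.2(c) to the set $\{c:r_c\ge2/3\}$. A failed test $\tau$ either has $|\sum_{c\in\tau}r_c-1|\ge1/3$, or misses the set and has $\sum_{c\in\tau}r_c>2/3$. By Markov's inequality, these events have probabilities at most $3\rho$ and $3q/2$. Hence
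$$q\ge\delta/3-\rho.\tag{7}$$

Since $g\bar V_u\ge3/2$, we have $\Phi(V_{uc})\le\Phi(\bar V_u)\,r_c\max(2/3,r_c)^\eta$. We use three elementary bounds.

- By convexity, $(2/3)^\eta\le1-\eta/3$.
- For $1\le r\le g$, we have $r^{1+\eta}-r\le4\eta\Gamma(r-1)$, because the derivative of the left side is at most $e^{2\eta\Gamma}-1\le4\eta\Gamma$.
- By Lemma 3.2(a), $\frac1d\sum_c(r_c-1)_+\le E\bigl(\sum_{c\in\tau}r_c-1\bigr)_+=\rho/2$.

Together with $\frac1d\sum_cr_c=1$ and (7), these give
$$\frac{\frac1d\sum_c\Phi(V_{uc})}{\Phi(\bar V_u)}\le1-\frac{\eta q}3+2\eta\Gamma\rho\le1-\frac{\eta\delta}9+3\eta\Gamma\rho.\tag{8}$$

If $u$ is active, then $\Phi(V_u)\ge(1+\kappa\rho)\Phi(\bar V_u)$. Since $3\eta\Gamma=\kappa/2$, the right side of (8) is at most $(1-\eta\delta/9)(1+\kappa\rho)$. If $u$ is not active, then $\rho<\Gamma^{-2}$, and the right side of (8) is at most $1-\eta\delta/10$ for large $h$. This proves (6).

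**Step 3: summing over the leaves.**

Let $k(x)$ be the number of light ancestors of the leaf $x$. Iterating (6) from the root gives
$$d^{-h}\sum_xw(x)\exp\Bigl(\frac{\eta\delta}{10}\bigl(h-k(x)\bigr)-\eta\Gamma k(x)\Bigr)\le\Phi(V_{\rm root})\le2.$$
If $k(x)\le h/\Gamma^2$, the exponent is at least $\eta\delta h/20$. Moreover $\eta h\ge(\ln^2h)/192$. For large $h$, these leaves therefore contribute at most $h^{-3}$ to $\mu(w)$.

Since $V\ge\bar V$ at every non-leaf, the leaves below a node $u$ contribute at most $d^{-|u|}\bar V_u$ to $\mu(w)$. So the leaves with $k(x)>h/\Gamma^2$ contribute at most
$$\frac{\Gamma^2}h\sum_{u\text{ light, occupied}}d^{-|u|}\,\frac{\Gamma^2}g\ \le\ \frac{16\ln^{10}h}{h^3}\,T(w).$$
Adding the two contributions and using $T(w)\ge1$ proves (1). ∎

### B. Proof of Proposition 3.4

**The grid.** Put $R=Jd^h$, $s_\ell=3Rd^{h-\ell}$ and $S=s_0$. Give each node at level $\ell$ a square *box* of $s_\ell\times s_\ell$ grid points. Its *core* is the central square of side $s_\ell/3$. The rest of the box is its *frame*, which consists of $s_\ell/3$ concentric rings.

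Place the boxes of the $n$ children side by side inside the core, in an array with $\lceil\sqrt n\rceil$ rows and columns. They fit because $\sqrt{6d}+1\le d/3$ for $d\ge60$. All frames are pairwise disjoint. The $R^2$ points in the core of a leaf are the *terminals* of that leaf. A terminal belongs to a group if its leaf does.

The box of the root is a *tile*. Let $t$ be the power of two in $[64S^{10},128S^{10})$. The network is a $t\times t$ array of tiles, so $N=t^2S^2$ and $h\le\log N=O(h\log^2n)$. The FC is a corner point of a tile. We call a row of $t$ tiles a *strip*.

**The basis.** Put $\theta=1/(4S^4)$. Label the $J$ groups by distinct non-terminal positions of a tile. Define a skew-symmetric $S^2\times S^2$ matrix $Z$ by $Z(v,j)=\theta=-Z(j,v)$ when the terminal $v$ belongs to the group labelled $j$, with all other entries zero.

The Cayley transform
$$U=(I+Z)(I-Z)^{-1}=I+2Z+2Z^2(I-Z)^{-1}$$
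is rational and orthogonal. Since $\|Z\|\le\theta S^2$ and $\|(I-Z)^{-1}\|\le1$, we have $\|U-I-2Z\|\le\theta/2$.

Next, let
$$W_4=\frac12\begin{bmatrix}-1&1&1&1\\-1&-1&1&-1\\-1&-1&-1&1\\-1&1&-1&-1\end{bmatrix},\qquad W=W_4^{\otimes\log_2t}.$$
The matrix $W_4$ is orthogonal and $W_4^2=W_4^T$. Thus $W$ and $W^2$ are orthogonal $t^2\times t^2$ matrices with entries $\pm1/t$. We index them by the tiles.

Let $a(v)=0$ if $v$ is a terminal, and $a(v)=1$ otherwise. Let $a'(j)=0$ if $j$ labels a group, and $a'(j)=1$ otherwise. For positions $v,j$ and tiles $\omega,\omega'$, define
$$\Psi\bigl((v,\omega),(j,\omega')\bigr)=U(v,j)\;W^{a(v)+a'(j)}(\omega,\omega').$$
This is $U\otimes I$ multiplied on each side by a block diagonal orthogonal matrix. Hence $\Psi$ is orthogonal. It is rational and computable in time polynomial in $N$.

Every entry with $a(v)+a'(j)\ge1$ is at most $1/t$ in absolute value. Within one column and one strip, these entries have Euclidean norm at most $S/\sqrt t\le\theta/2$. We obtain the following description.

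$(\ast)$ On each strip, column $(j,\omega')$ is within Euclidean distance $\theta$ of $2\theta$ times the indicator of the terminals of group $j$ in tile $\omega'$. If $j$ labels no group, the column is within $\theta$ of zero on each strip.

In particular, all entries are at most $3\theta\le1/\sqrt{\log N}$ in absolute value. This proves (a).

**The YES case.** Divide the terminals of a tile into $A=6^hR^2$ classes. A class consists of one fixed position in the core of every leaf of a set $X_{i_1}\times\dots\times X_{i_h}$. It meets every group once.

In each strip, form one cluster for each class, by taking that class in all $t$ tiles. Form one more cluster from the non-terminals of the strip. Set $N_c=t(A+1)$. By $(\ast)$, this clustering has $\beta\le\beta_0:=9\theta^2$.

Within a tile, a class meets $d^\ell$ boxes at level $\ell$. A corner of such a box can be connected to corners of all its children's boxes with $O(s_\ell+ns_{\ell+1})=O(s_\ell)$ links. At a leaf, $O(s_h)$ links reach the terminal. So the class is connected to a corner of the tile by $O(hS)$ links, and its cluster has $D=O(thS)$.

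Each cluster of non-terminals has $D=O(tS^2)$. Since $S\le A$, the total length is at most $L_0:=C_0ht^2SA$ for an absolute constant $C_0$. This proves (b).

**The NO case.** Take any clustering. For a cluster $C$ and a tile $\omega$, let $w_{C,\omega}(x)$ be the number of terminals of leaf $x$ in $\omega$ that belong to $C$. If $b=b(w_{C,\omega})$ is nonzero, then $b\ge1$, and $(\ast)$ gives
$$\sqrt\beta\ge2\theta\sqrt b-\theta\ge\theta\sqrt b.$$

A connected subgraph containing $C\cup\{o\}$ meets every ring in the frame of every occupied node. These rings are disjoint and contain no terminal. Hence
$$D(C)\ge\frac S3\sum_\omega T(w_{C,\omega}).$$
Finally, $\sum_C\mu(w_{C,\omega})=R^2n^h/d^h=A$ for every tile. By Proposition 3.3,
$$\beta L\ \ge\ \frac{\theta^2S}3\sum_{C,\omega}b(w_{C,\omega})T(w_{C,\omega})\ \ge\ \frac{\theta^2t^2SA\,h^3}{51\ln^{10}h}.$$
This proves (c). ∎

### C. Proof of Proposition 4.1

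(a) Following images down to unit squares assigns to each anchor a point of its cell. For every join, connect the two assigned points by a shortest path. The total length is at most the price of the plan.

By induction from the unit squares upward, two statements hold in each square $Q$: anchors in the same part are connected, and every selected sensor in $Q$ is connected to an anchor of $Q$. At the root, all selected sensors are therefore connected to $o$. Clamping both coordinates to the sensor grid preserves connectivity and does not increase length.

(b) A *line* separates two consecutive columns, or rows, numbered $x-1$ and $x$. Its *rank* is the largest $i$ such that $2^i$ divides $x$. For $i\le H-1$, a fixed line of the sensor grid has rank at least $i$ with probability $2^{-i}$.

Start from an optimal tree for $C\cup\{o\}$, which has $D=D(C)$ links. Treat each line as follows, for $i=1,2,\dots$ up to its rank. If a dyadic segment of length $2^i$ on the line is crossed by at least two surviving original links, discard all but one of them. Then add the two paths of $2^i$ points that run along the segment, one on each side. Added links are never discarded. The resulting graph $G_C$ is connected and contains $C\cup\{o\}$.

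Consider a side of a dyadic square. At most one surviving original link crosses it. An added path that crosses it runs beside a perpendicular line of higher rank than the line of that side. Such a line cannot pass through the interior of the side, so the path crosses at the first or last position. Thus at most 12 links of $G_C$ leave any dyadic square.

Suppose a line is crossed by $c$ original links. Let $c_i$ be the number of repairs at step $i$, if that step is performed. The numbers $c_i$ depend only on the shift along the line, so they are independent of its rank, and $\sum_ic_i\le c$. The expected number of points on its added paths is at most $\sum_i2^{-i}\,2^{i+1}E[c_i]\le2c$. Summed over all lines, this is at most $2D$.

For a link $e$, let $s(e)$ be the side of the smallest dyadic square containing it. An original link has $E[s(e)]\le2H$. Over an added path of $2^i$ points, the values $s(e)$ sum to $i2^i\le H2^i$. Consequently $G_C$ has at most $3D$ links in expectation, and $E\sum_es(e)\le4HD$.

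We now read a plan from $G_C$. The anchors of $Q$ correspond to the vertices in $Q$ that equal $o$ or have a link leaving $Q$. We record $o$ by the cell $\{o\}$, and each other vertex by its dyadic cell. The partition records the components of $G_C$ inside $Q$. The image of an anchor is the same vertex, and the joins are the links between different quadrants.

Because $G_C$ is connected and contains $o$, every component inside a square contains an anchor. So these moves are valid, and we can select exactly the sensors of $C$. The join for a link $e$ has price at most $1+2s(e)/m$, which gives the stated bound. ∎

### D. Proof of Theorem 4.2

The linear program has size $N^{O(\log2m)}$, which gives the running time. Since $\beta^*\ge1/N$, some run has $\beta^*\le\hat\beta<2\beta^*$. We analyze this run.

Take a plan for each reference cluster from Proposition 4.1(b), and let $y$ count the plans that use each node. This satisfies (2)–(4). Hence the optimal value has expectation at most $(3+8H/m)L^*$.

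**Length.** A sampled plan uses the move $\alpha$ with probability $y_\alpha/N_c$. By Markov's inequality, with probability at least $5/6$ the $rN_c$ plans have total price at most $6r(3+8H/m)L^*$. By Proposition 4.1(a), this bounds the length of their routes.

Step 4 uses only the $N_c$ sensors nearest to $o$. Their distances sum to at most $L^*$, because the reference clustering has $N_c$ nonempty clusters. This step does not increase the overlap.

**Coverage.** By (3), each plan selects a given sensor with probability exactly $1/N_c$. By Chernoff's bound, the sensor is selected by at least $r/2$ plans, except with probability $e^{-r/8}\le N^{-3}$.

**Overlap.** Fix $j$. Define the *load* of a set $C$ as $\hat\beta^{-1}\sum_{v\in C}\Psi(v,j)^2$. By (3) and (4), each single sensor has load at most 1.

Put $a_i=1/(2H+1-i)$ for $-1\le i\le H$, and $\zeta=a_{-1}$. Let $Z$ be the load selected inside a square of side $2^i$. We claim that, conditionally on reaching any given state node of that square,
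$$E[e^{\zeta Z}]\le1+a_iE[Z].\tag{9}$$
Condition further on the move $\alpha$, and let $z_\alpha=E[Z\mid\alpha]$. By (4), $z_\alpha\le1$. We have $E[e^{\zeta Z}\mid\alpha]\le e^{a_{i-1}z_\alpha}$. For $i=0$ this holds because $Z$ is determined by $\alpha$. For $i>0$ it follows by induction, since the four quadrants are sampled independently. By convexity and the inequality $e^a-1\le a/(1-a)$,
$$e^{a_{i-1}z_\alpha}\le1+(e^{a_{i-1}}-1)z_\alpha\le1+a_iz_\alpha.$$
Averaging over $\alpha$ proves (9).

At the root, (9) gives $E[e^{\zeta Z}]\le e^{2\zeta}$. So, except with probability $N^{-3}$, the loads of the $r$ plans of one cluster sum to at most
$$2r+\frac{3\ln N}\zeta\le r(H+3).$$

Condition on the sampled plans, and suppose that this bound holds for all clusters and all $j$, and that the coverage bound holds for all sensors. After Step 3, the load of a cluster is a sum of independent variables in $[0,1]$, with mean at most $2(H+3)$. Its exponential has expectation at most $e^{4(H+3)}$. Hence the load exceeds $4(H+3)+3\ln N$ with probability at most $N^{-3}$.

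A union bound over sensors, clusters and basis functions shows that the overlap is $O(\log N)\beta^*$, except with probability $3/N$. The total failure probability is at most $1/6+3/N<1/3$. ∎
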